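# SHARP BOUNDS FOR CONDITIONAL-VARIANCE ESTIMATION FROM MODEL SAMPLES AND TARGET OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a target law has $q\in(2,4]$ moments, a conditional diffusion model at KL divergence $\kappa$ determines the conditional variance only up to order $\kappa^{(q-2)/q}$. We determine how much of this error can be removed with target observations. For a Hölder variance function and an unrestricted mean, we prove matching bounds over all procedures that use $n$ target observations and $M$ adaptively placed model samples. The bounds cover every $q>2$, every covariate dimension, and every $L^\rho$ budget on the conditional KL divergence. For $2<q\le4$, target observations lower the mismatch floor to $\kappa$ under a uniform budget, and to $\{\kappa/\log(e/\kappa)\}^{(q-2)/q}$ under an average budget. The floor has order $\kappa$ exactly when $\rho\ge q/(q-2)$. The estimator checks each large residual against additional model samples and does not need to know $\kappa$.

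## 1 INTRODUCTION

A conditional diffusion model gives access to $v_0(x)=\mathrm{Var}(Y\mid X=x)$ through generated responses, whose law is only approximately correct. Anonymous (2026, Theorems 1–2) quantified the resulting error at a fixed covariate. Under a pairwise $q$-moment bound $B$ with $2<q\le4$, a KL budget $\kappa$, and stopping time $\delta$, the minimax RMSE from $M$ model samples has order

$$e^\delta B^{2/q}(\kappa+M^{-1})^{(q-2)/q}.\tag{1}$$

That work also tunes a clipping radius on target observations, for a scalar covariate and a mean of bounded variation. Its guarantee retains the term (1), and it leaves open the optimal rate for procedures with access to target observations.

With target observations alone, variance estimation depends on the regularity of the mean (Wang et al., 2008; Shen et al., 2020; Aronow & Lopatto, 2026; Dobriban et al., 2026). Without such regularity, uniformly consistent estimation is impossible. Minimax theory for combining trusted and biased information is available for treatment effects (Chen et al., 2021) and for mean regression assisted by a black-box predictor (Li & Zhang, 2026; Zhou, 2026). Chai et al. (2026) give upper bounds for conditional moments computed from a fitted generator. Closest to our mismatch floor is Balakrishnan et al. (2023). For the expected conditional covariance of binary responses, they show that the product of two pilot regression errors is unavoidable. In our problem the estimand is a function, the responses are heavy-tailed, and the pilot is a sampler that need not have a mean.

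We answer the question left open by Anonymous (2026) for $\beta$-Hölder variance functions on $[0,1]^d$. As in (1), we impose no condition on the mean and no moment condition on the model. Suppose that the conditional KL divergence has $L^\rho$ norm at most $\kappa$. For $2<q\le4$, the minimax integrated RMSE has order

$$e^\delta B^{2/q}\left[M^{-\gamma}+\min\{\kappa^{(q-2)/q},n^{-\gamma}\}+\Phi\right],\qquad \frac1\gamma=\frac q{q-2}+\frac d\beta,$$

where $M$ now counts model samples over all covariates and

$$\Phi=\begin{cases}\kappa,&\rho\ge q/(q-2),\\ \{\kappa/\log(e/\kappa)\}^{\rho(q-2)/q},&1\le\rho<q/(q-2).\end{cases}$$

The two sources together therefore reach an accuracy that neither reaches alone at any sample size. Theorems 2 and 3 also cover $q>4$ and other losses. As a first step, Theorem 1 attains (1) without knowledge of $\kappa$, and gives the same integrated RMSE under an average KL budget.

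Several ingredients are known. The clipped pairwise label is due to Ke et al. (2019), and its Hellinger analysis follows Anonymous (2026). Comparing estimates across scales is Lepski's method (Lepski et al., 1997), and Jain et al. (2022) use a related comparison for unknown corruption levels. Multiplying two independently centered residuals is related to double cross-fitting (Newey & Robins, 2018). Hiding variance in a rough random mean follows Wang et al. (2008) and Shen et al. (2020). The main new ingredient is a screening step that uses the KL divergence beyond its Hellinger consequences. It yields the sharp logarithm at constant average sampling cost.

## 2 Conditional Diffusion and the Variance Estimators

### 2.1 Conditional OU Model

Let $P_0^x$ be the law of a scalar response $Y_0$ given $X=x$, with variance $v_0(x)$. For $\delta\ge0$, let $P_\delta^x$ be the law of $e^{-\delta/2}Y_0+\sqrt{1-e^{-\delta}}\,\xi$, where $\xi$ is an independent standard normal variable. We condition on the fitted model and write $Q^x$ for its endpoint law. Set

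$$k(x)=\mathrm{KL}(P_\delta^x\|Q^x).$$

A *procedure* receives $n\ge0$ i.i.d. copies of $(X,Y_0)$, independent of the fit, and makes at most $M\ge1$ queries. A query at $x$ returns a fresh sample from $Q^x$. Query locations may depend on all earlier information and on auxiliary randomness.

**Assumption 1** (Target moment). *For some $q>2$ and $B>0$, and every $x$, independent $Z,Z'\sim P_\delta^x$ satisfy $\mathbb E|Z-Z'|^q\le B$.*

Throughout,

$$p=\frac q{q-2},\qquad t=\max\{p,2\},\qquad V=e^\delta B^{2/q}.$$

The estimators use *working units*. Apply the OU transition to each target response, and divide all target and model responses by $B^{1/q}$. Denote the resulting laws by $P^x,Q^x$, and the variance of $P^x$ by $v(x)$. The pairwise $q$-moment of $P^x$ is at most one, $0\le v\le1/2$, and $k$ is unchanged. Since $v_0=Vv-(e^\delta-1)$, an estimate $f$ of $v$ is reported as $Vf-(e^\delta-1)$. This multiplies its error by $V$.

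### 2.2 Pairwise and Screened Labels

Fix a covariate and an accuracy $a\in(0,1]$. Put

$$R=a^{-1/(q-2)},\qquad S=a^{-1/q},\qquad m=\lceil S^{q-2}\rceil.$$

Thus $R=S^p$, $R^2=a^{1-p}$, and $R^q=a^{-p}$. The *pairwise label* uses two model samples:

$$T^{\rm pw}=\tfrac12\min\{(Z_1-Z_2)^2,R^2\}.$$

The *screened label* also uses a target response $Y$ at that covariate.

1. Let $W$ be the median of three model samples. Draw two more, $Z_1$ and $Z_2$.
2. Project $Y$ onto $[W-R,W+R]$, and project each $Z_i$ onto $[W-S,W+S]$. Call the results $\widetilde Y,\widetilde Z_i$, and set $T^0=(\widetilde Y-\widetilde Z_1)(\widetilde Y-\widetilde Z_2)$.
3. If $|Y-W|\le S$, return $T^{\rm sc}=T^0$. Otherwise draw $m$ further model samples. Return $T^{\rm sc}=T^0$ if all lie within $S/2$ of $W$, and $T^{\rm sc}=0$ if not.

A large residual can come from an extreme response or from a misplaced $W$. In the second case, a moderate KL divergence forces the model to place some mass near the bulk of the target, and step 3 finds this mass.

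### 2.3 Nested Projection

Let $a_j=2^{-\beta j}$ for some $\beta>0$, and fix $A\ge1$. Given estimates $g_1,\dots,g_J$ at accuracies $a_1,\dots,a_J$, define

$$f_0=0,\qquad f_j=\Pi_{[f_{j-1}-2Aa_{j-1},\,f_{j-1}+2Aa_{j-1}]}\,g_j,\tag{2}$$

where $\Pi$ denotes projection. The output is $f_J$. For functions, (2) is applied pointwise.

## 3 From Conditional KL to Label Bias

Both bounds below concern one covariate, in working units, under Assumption 1. Their constants depend only on $q$.

**Lemma 1** (Pairwise label). *We have*

$$|\mathbb ET^{\rm pw}-v|\le Ca(1+a^{-t}k),\qquad \mathbb E(T^{\rm pw})^2\le Ca^{2-t}(1+a^{-t}k).$$

**Proposition 1** (Screened label). *Let $h=\min\{k,1\}$ and $\chi=\mathbf 1\{k>1+\frac14\log m\}$. Then $|T^{\rm sc}|\le4R^2$, and*

$$|\mathbb ET^{\rm sc}-v|\le C(a+h+S^2h^2+R^2\chi),\tag{3}$$

$$\mathbb E|T^{\rm sc}|^{q/2}\le C(1+h/a+R^q\chi),\tag{4}$$

$$\mathbb P(|Y-W|>S)\le C(a+h).\tag{5}$$

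Proofs in Appendices A.1 and A.2.

Lemma 1 gives bias $O(a)$ when $k\le a^t$. Proposition 1 gives the same bias when $k\le a$. Moreover, the largest term in (3) appears only when $k$ is at least of order $\log(e/a)$.

## 4 Conditional-Variance Estimation and Estimator Selection

### 4.1 Model Samples with an Unknown KL Budget

**Theorem 1** (Locally adaptive bound from model samples). *Under Assumption 1, for $M\ge2$, there is an estimator based on $M$ samples from $Q^x$ and on $(q,B,\delta)$ such that*

$$\mathbb E|\widehat v(x)-v_0(x)|^t\le C_qV^t\{k(x)+M^{-1}\}.$$

*In particular, on any covariate space, $\mathbb E\,k(X)\le\kappa$ implies*

$$\{\mathbb E|\widehat v(X)-v_0(X)|^t\}^{1/t}\le C_qV(\kappa+M^{-1})^{1/t}.$$

Proof in Appendix B.1.

Since $t\ge2$, this bounds the integrated RMSE. The RMSE bound of Anonymous (2026) needs a known uniform KL budget. Under an average budget, that work obtains an $L^1$ bound, for which an average moment bound also suffices.

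### 4.2 Sharp Estimation Bounds with Target Observations

Target observations cannot improve the worst-case floor unless $v_0$ has some regularity (Appendix C.2). Let $\ell=\lceil\beta\rceil-1$. Let $\mathcal H^\beta(L)$ contain the $\ell$ times continuously differentiable functions on $[0,1]^d$ whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L>0$.

**Assumption 2** (Design and variance). *The law $P_X$ has a density on $[0,1]^d$ with values in $[\Lambda^{-1},\Lambda]$, and $v_0/V\in\mathcal H^\beta(L)$.*

For $1\le\rho\le\infty$ and $0\le\kappa\le1$, let $\mathfrak C_\rho(\kappa)$ contain all $(P_X,P_0,Q)$ satisfying Assumptions 1–2 and $\|k\|_{L^\rho(P_X)}\le\kappa$. The case $\rho=\infty$ is the uniform budget. The case $\rho=1$ is the budget supplied by score-risk bounds (Anonymous, 2026, Proposition 1).

Fix $1\le r\le t$ and define the risk

$$\mathcal R(\widehat v)=\big\{\mathbb E\|\widehat v-v_0\|_{L^r(P_X)}^r\big\}^{1/r}.$$

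Put $D=d/\beta$, $\gamma=1/(t+D)$, and $s=\max\{\rho,p\}$. Define

$$u=\begin{cases}\kappa,&\rho\ge p,\\ \{\kappa/\log(e/\kappa)\}^{\rho/p},&\rho<p,\end{cases}\qquad \Phi=\begin{cases}u,&r\le s,\\ u^{(1+D/r)/(1+D/s)},&r>s,\end{cases}\tag{6}$$

and

$$\Psi=M^{-\gamma}+\min\{\kappa^{1/t},n^{-\gamma}\}+\Phi.$$

We set $u=0$ when $\kappa=0$, and $0^{-\gamma}=\infty$. From here on, constants $c,C>0$ may depend on $q,\beta,d,L,\Lambda,\rho,r$. They do not depend on $n,M,\kappa,B,\delta$.

**Theorem 2** (Upper bound). *There are procedures $\widehat v^{\rm pw}$ and $\widehat v^{\rm sc}$, depending on none of $\kappa,\rho,r$, such that throughout $\mathfrak C_\rho(\kappa)$,*

$$\mathcal R(\widehat v^{\rm pw})\le CV(M^{-\gamma}+\kappa^{1/t}),\qquad \mathcal R(\widehat v^{\rm sc})\le CV(M^{-\gamma}+n^{-\gamma}+\Phi).$$

*The first uses no target observations. The smaller of the two bounds is at most $CV\Psi$.*

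Proof in Appendices B.2 and B.3.

Both procedures fit polynomials to their labels on dyadic cubes and combine the fits by (2). The lower bound uses the same condition on $B$ as Anonymous (2026, Theorem 2).

**Theorem 3** (Minimax lower bound). *Suppose $B\ge2^q\,\mathbb E|\sqrt{1-e^{-\delta}}(\xi-\xi')|^q$ for independent standard normal $\xi,\xi'$. Then*

$$\inf_{\widehat v}\ \sup_{\mathfrak C_\rho(\kappa)}\mathcal R(\widehat v)\ge cV\Psi,$$

*where the infimum is over all procedures. The last two terms of $\Psi$ remain lower bounds when $Q$ is known exactly.*

Proof in Appendix C.

Table 1 lists the resulting floors. For $2<q\le4$, the logarithmic gain under an average budget is specific to KL divergence. It disappears if $k$ is replaced by squared Hellinger distance (Appendix C.4).

Table 1: Order of the minimax RMSE divided by $V$, as $M\to\infty$. Here $\widetilde\kappa=\kappa/\log(e/\kappa)$.

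| Moments | KL budget | $n=0$ | $n\to\infty$ |
|---|---|---|---|
| $2<q\le4$ | uniform | $\kappa^{(q-2)/q}$ | $\kappa$ |
| $2<q\le4$ | average | $\kappa^{(q-2)/q}$ | $\widetilde\kappa^{(q-2)/q}$ |
| $q>4$ | uniform | $\kappa^{1/2}$ | $\kappa$ |
| $q>4$ | average | $\kappa^{1/2}$ | $\widetilde\kappa^{(1+D/2)/(p+D)}$ |

### 4.3 Selection between the Estimators

Which bound in Theorem 2 is smaller depends on $\kappa$. At a fixed confidence level, the data can make this choice.

**Corollary 1** (Selection without $\kappa$). *For $n\ge1$, $M\ge2$, and $0<\alpha<1$, there is a procedure not depending on $\kappa$ such that, throughout $\mathfrak C_\rho(\kappa)$,*

$$\mathbb P\big\{\|\widehat v-v_0\|_{L^r(P_X)}\le C\alpha^{-1/r}V\Psi\big\}\ge1-\alpha.$$

Proof in Appendix B.4.

## 5 Conclusion

The minimax risk from model samples and target observations has order $V\Psi$, with no logarithmic gap. Once target observations are plentiful, it is optimal to use the model to center and screen their residuals. The remaining error depends on how the KL divergence is spread over covariates.

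The procedures take $B,q,\beta,L,\Lambda$ as known, and the target observations must be independent of the fit. The lower bounds use the absence of restrictions on the mean, so smaller classes of means may allow faster rates.

## A Proofs of the Label Bounds

Appendices A and B use working units. Let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $H^2\le\min\{k,2\}$, and the squared distance between $P^{\otimes2}$ and $Q^{\otimes2}$ is at most $2H^2$ (Tsybakov, 2009, Section 2.4). For $|f|\le b$,

$$|Qf-Pf|\le2H\sqrt{Pf^2}+bH^2,\qquad Q|f|\le2P|f|+2bH^2.\tag{7}$$

To see this, write $\Delta=\sqrt{dQ}-\sqrt{dP}$. The first bound follows from $dQ-dP=2\sqrt{dP}\,\Delta+\Delta^2$ and Cauchy–Schwarz. The second follows from $dQ\le2\,dP+2\Delta^2$.

### A.1 The Pairwise Label

*Proof of Lemma 1.* Under $P^{\otimes2}$, the label has bias at most $R^{2-q}=a$ in absolute value. Its second moment is at most $R^{(4-q)_+}=a^{2-t}$. It is also bounded by $R^2\le a^{1-t}$. Applying (7) to the product laws gives

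$$|\mathbb ET^{\rm pw}-v|\le a+2\sqrt{2ka^{2-t}}+2a^{1-t}k,\qquad \mathbb E(T^{\rm pw})^2\le2a^{2-t}+4a^{2-2t}k.$$

Finally, $2\sqrt{ka^{2-t}}\le a+a^{1-t}k$. □

### A.2 The Screened Label

*Proof of Proposition 1.* Write $T=T^{\rm sc}$. Each factor of $T^0$ is at most $R+S\le2R$ in absolute value. If $S<4$, then $a$ is bounded below and $R$ is bounded above, so all claims hold. Assume $S\ge4$.

The label is invariant under a common translation of $P$ and $Q$. We may therefore take $\mathbb EY=0$, and Jensen's inequality gives $\mathbb E|Y|^q\le1$. By (7) and $H^2\le2h$,

$$w:=Q(|Z|>S/4)\le C(a+h),\qquad \mathbb P(|W|>S/4)\le3w^2\le C(a^2+h^2).\tag{8}$$

Together with $\mathbb P(|Y|>3S/4)\le Ca$, this proves (5).

**Nearby median.** Condition on a value of $W$ with $|W|\le S/4$. The two projection intervals contain $[-R/2,R/2]$ and $[-S/2,S/2]$, respectively. Both projections move points toward zero, and $|\widetilde Z_i|\le2S$. The moment bound and (7) give

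$$|\mathbb E\widetilde Y^2-v|\le(R/2)^{2-q}\le Ca,\qquad |\mathbb E\widetilde Y|\le(R/2)^{1-q}\le C\sqrt a,$$

$$|\mathbb E\widetilde Z_1|\le(S/2)^{1-q}+2H+2SH^2\le C(\sqrt a+\sqrt h+Sh).$$

By conditional independence,

$$\mathbb ET^0=\mathbb E\widetilde Y^2-2\,\mathbb E\widetilde Y\,\mathbb E\widetilde Z_1+(\mathbb E\widetilde Z_1)^2.$$

Hence $|\mathbb ET^0-v|\le C(a+h+S^2h^2)$.

Step 3 can change the label only if $|Y|>3S/4$ and some screening sample has absolute value above $S/4$. These events are independent, and on the first, $|T^0|\le(|Y|+2S)^2\le CY^2$. Since $m\le2S^{q-2}$,

$$\mathbb E|T-T^0|\le CS^{2-q}mw\le C(a+h).$$

Also, by (7) and $S^q=1/a$,

$$\mathbb E|T|^{q/2}\le C(\mathbb E|Y|^q+\mathbb E|\widetilde Z_1|^q)\le C(1+h/a).$$

Thus (3) and (4) hold conditionally on each such $W$.

**Distant median.** We claim that, whenever $|W|>S/4$,

$$\mathbb E[|T|^{q/2}\mid W]\le C(S^q+R^q\chi).\tag{9}$$

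If $|W|\le S$, both projection intervals contain zero. Then $|T|\le(|Y|+2S)^2$, which gives (9). If $\chi=1$, use $|T|\le4R^2$.

It remains to consider $|W|>S$ and $\chi=0$. The set $E=\{z:|z-W|>S/2\}$ contains $[-S/2,S/2]$, so $P(E)\ge1/2$. Data processing gives $k\ge P(E)\log\{1/Q(E)\}-\log2$. Therefore

$$Q(E)\ge\tfrac14e^{-2k}\ge\frac1{4e^2\sqrt m}.$$

All $m$ screening samples avoid $E$ with probability at most $\exp\{-\sqrt m/(4e^2)\}$. When $|Y-W|\le S$, we have $|T|\le4S^2$. Consequently,

$$\mathbb E[|T|^{q/2}\mid W]\le CS^q+CR^q\exp\{-\sqrt m/(4e^2)\}.$$

The last term is bounded because $R\le m^{p/(q-2)}$. This proves (9).

Jensen's inequality now gives $\mathbb E[|T-v|\mid W]\le C(S^2+R^2\chi)$ for distant medians. By (8), their contribution to the bias is at most $C\{S^2(a^2+h^2)+R^2\chi\}$. Their contribution to the moment is at most $C\{S^q(a^2+h^2)+R^q\chi\}$. Since $S^2a\le S^qa=1$, the bounds (3) and (4) follow. □

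### A.3 Averages over a Cube

Let $\langle f\rangle_I$ be the Lebesgue average of $f$ over a cube $I$. Call $I$ *good at accuracy $a$* if

$$\begin{aligned}\langle k\rangle_I&\le a^t&&\text{for pairwise labels},\\ \langle k^\rho\rangle_I^{1/\rho}&\le\theta(a):=\min\{a,\ a^{p/\rho}\log(e/a)\}&&\text{for screened labels}.\end{aligned}$$

For $\rho=\infty$, use the essential supremum. If $\rho\ge p$, then $\theta(a)=a$. If $\rho<p$, then $\theta(a)\ge c\,a^{p/\rho}\log(e/a)$.

**Lemma 2** (Good cubes). *Let $T$ be either label, and let $N$ be the number of model samples it uses. Write $\mathbb E_x$ for expectation at covariate $x$. On a good cube,*

$$\langle|\mathbb E_xT-v|\rangle_I\le Ca,\quad \langle\mathbb E_xT^2\rangle_I\le Ca^{2-t},\quad \langle\mathbb E_xN\rangle_I\le C,\quad \langle\mathbb E_xN^2\rangle_I\le C/a,$$

*with $C$ depending only on $q$.*

*Proof.* For pairwise labels, use Lemma 1 and $N=2$. For screened labels, put $\sigma=\min\{\rho,p\}$. Goodness and Jensen's inequality imply

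$$\langle k\rangle_I\le a,\qquad\langle k^\sigma\rangle_I\le a^p\log^\sigma(e/a).$$

Since $1+\frac14\log m\ge\log(e/a)/(4p)$, Markov's inequality gives $\langle\chi\rangle_I\le Ca^p$.

If $h\le S^{-2}$, then $S^2h^2\le h$. Otherwise,

$$S^2h^2\le\max\{S^2,S^{2p-2}\}\,h^\sigma=R^2S^{-2\min\{p-1,1\}}h^\sigma.$$

Because $R^2a^p=a$ and $p>1$,

$$\langle S^2h^2\rangle_I\le a+aS^{-2\min\{p-1,1\}}\log^p(e/a)\le Ca.$$

Averaging (3) proves the bias bound. Averaging (4) gives $\langle\mathbb E_x|T|^{q/2}\rangle_I\le C$. The second-moment bound follows from $T^2\le CR^{4-q}|T|^{q/2}$ when $q\le4$, and from $T^2\le1+|T|^{q/2}$ when $q>4$.

Finally, $N=5+m\mathbf 1\{|Y-W|>S\}$ and $m\le2/a$. Hence (5) gives both cost bounds. □

## B Proofs of the Upper Bounds

### B.1 Nested Projection and Local Adaptation

**Lemma 3** (Nested projection). *For $v\in[0,1]$ and any $j^*\in\{1,\dots,J+1\}$, the output of (2) satisfies*

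$$|f_J-v|^r\le C\Big[a_{j^*}^r+\sum_{1\le j<j^*}a_j^r\,\mathbf 1\{|g_j-v|>Aa_j\}\Big],$$

*where $C$ depends only on $A,\beta,r$.*

*Proof.* Set $g_0=0$, so that $|g_0-v|\le Aa_0$. Let $j$ be the first index in the sum whose indicator equals one, or $j=j^*$ if there is none. For $1\le i<j$ we have $|g_i-g_{i-1}|\le2Aa_{i-1}$, so $f_i=g_i$ by induction. Therefore

$$|f_J-v|\le Aa_{j-1}+2A\sum_{i\ge j-1}a_i\le Ca_j.\qquad\square$$

*Proof of Theorem 1.* Take $a_j=2^{-j}$, and let $J$ be the largest integer with $a_J^t\ge1/M$. Let $g_j$ average the pairwise labels at accuracy $a_j$ over $\lfloor M/2\rfloor$ disjoint pairs. The same pairs serve for every $j$.

Let $j^*$ be the first $j\in\{1,\dots,J\}$ with $a_j^t<k$, or $J+1$ if there is none. Then $a_{j^*}^t\le k+1/M$. For $1\le j<j^*$, the labels have bias at most $Ca_j$ and variance at most $Ca_j^{2-t}$ by Lemma 1, and they lie in $[0,a_j^{1-t}]$. For a sufficiently large $A=A(q)$, Bernstein's inequality gives

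$$\mathbb P(|g_j-v|>Aa_j)\le2e^{-cMa_j^t}.$$

Apply Lemma 3 with $r=t$, and use $\sum_{j\le J}a_j^te^{-cMa_j^t}\le C/M$. □

### B.2 Construction and Local Fits

Take $a_j=2^{-\beta j}$. Let $\mathcal I_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, each of volume $a_j^D$. The constants $A,A_0$ are fixed in Lemma 4.

Set $\bar n=M/A_0$ for pairwise labels, and $\bar n=\min\{n,M/A_0\}$ for screened labels. Let $J$ be the largest positive integer with $7a_J^{-t-D}\le\bar n$, or $J=0$ if none exists. In either case, $a_J\le C\bar n^{-\gamma}$. For $1\le j\le J$, put

$$n_j=\big\lceil a_J^{-t-D}(a_J/a_j)^{D/2}\big\rceil.$$

The quantity being rounded is at least one, so

$$\sum_jn_j\le\frac{2a_J^{-t-D}}{1-2^{-d/2}}\le\bar n.$$

At level $j$, form $n_j$ labels at accuracy $a_j$. Pairwise labels use independent uniform covariates. Screened labels use $n_j$ fresh target observations.

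Allow at most $A_0n_j|I|$ queries in each cube $I\in\mathcal I_j$. If its labels would require more, stop querying there and set $g_j=0$ on $I$. Otherwise let $g_j$ on $I$ be the least-squares polynomial of degree at most $\ell$, or zero if that polynomial is not unique. The total number of queries is at most $A_0\bar n\le M$ on every outcome. Applying (2) defines $\widehat v^{\rm pw}$ and $\widehat v^{\rm sc}$.

**Lemma 4** (Local fit). *There are $A,A_0\ge1$, depending only on $q,\beta,d,L,\Lambda$, such that every $I\in\mathcal I_j$ that is good at accuracy $a_j$ satisfies*

$$\mathbb P\Big(\sup_I|g_j-v|>Aa_j\Big)\le Ca_j^{-t-D}/n_j.$$

*Proof.* Write $a=a_j$ and $\nu=n_j|I|$. For the analysis, generate all labels $T_i$ and costs $N_i$ without the query limit. The triples $(X_i,T_i,N_i)$ are i.i.d.

Let $\pi$ be the degree-$\ell$ Taylor polynomial of $v$ at the center of $I$. On $I$, we have $|v-\pi|\le Ca$ and hence $|\pi|\le C$. Let $\varphi$ be a vector of polynomials forming an orthonormal basis of degree at most $\ell$ for $\langle\cdot\rangle_I$, extended by zero outside $I$. Rescaling to the unit cube shows that $|\varphi|\le C$. Define

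$$\widehat G=\frac1\nu\sum_i\varphi(X_i)\varphi(X_i)^\top,\qquad \widehat b=\frac1\nu\sum_i\varphi(X_i)\{T_i-\pi(X_i)\},\qquad \widehat N=\frac1\nu\sum_i\mathbf 1_I(X_i)N_i.$$

The density bounds and Lemma 2 give

$$\lambda_{\min}(\mathbb E\widehat G)\ge\Lambda^{-1},\qquad|\mathbb E\widehat b|\le Ca,\qquad\mathbb E\widehat N\le C.$$

The entries of these three quantities have variances at most $C/\nu$, $Ca^{2-t}/\nu$, and $C/(a\nu)$, respectively. By Chebyshev's inequality, outside an event of probability $Ca^{-t}/\nu$,

$$\lambda_{\min}(\widehat G)\ge(2\Lambda)^{-1},\qquad|\widehat b|\le(C+1)a,\qquad\widehat N\le C+1=:A_0.$$

When these inequalities hold, the query limit is not exceeded and $g_j-\pi=\varphi^\top\widehat G^{-1}\widehat b$. Thus $\sup_I|g_j-v|\le Aa$ for a suitable $A$. □

### B.3 Summation over Bad Cubes

*Proof of Theorem 2.* Call a cube of level $j\in\{1,\dots,J\}$ *bad* if it is not good at accuracy $a_j$. Let $\mathcal B$ be the family of maximal bad cubes. They are disjoint. Write $a_I$ for the accuracy of the level containing $I$.

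At each $x$, apply Lemma 3 with $j^*$ equal to the first level whose cube containing $x$ is bad, or $J+1$ if there is none. By Lemma 4, the expected sum in Lemma 3 is at most

$$C\sum_{j=1}^J\frac{a_j^{r-t-D}}{n_j}\le Ca_J^r\sum_{j=1}^J(a_J/a_j)^{t-r+D/2}\le Ca_J^r.$$

Integration over $x$ gives

$$\mathbb E\|f_J-v\|_{L^r(P_X)}^r\le C\bar n^{-r\gamma}+C\sum_{I\in\mathcal B}|I|a_I^r.\tag{10}$$

If $\kappa=0$, there are no bad cubes. Assume $\kappa>0$.

**Pairwise labels.** Disjointness gives $\sum_{\mathcal B}|I|a_I^t\le\int k\le\Lambda\kappa$. Since $r\le t$ and $\sum_{\mathcal B}|I|\le1$, Jensen's inequality bounds the sum in (10) by $C\kappa^{r/t}$.

**Screened labels.** If $\rho=\infty$, every bad cube has $a_I<\kappa=\Phi$, which suffices. For finite $\rho$, disjointness gives

$$\sum_{I\in\mathcal B}|I|\,\theta(a_I)^\rho\le\Lambda\kappa^\rho.$$

We claim that

$$\sum_{I\in\mathcal B}|I|a_I^s\le Cu^s.\tag{11}$$

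For $\rho\ge p$, this is the preceding display. For $\rho<p$, that display gives

$$\sum_{I\in\mathcal B}|I|a_I^p\log^\rho(e/a_I)\le C\kappa^\rho.$$

Each term then forces $a_I^{p+D}\le C\kappa^\rho$, and hence $\log(e/a_I)\ge c\log(e/\kappa)$. Dividing by $\log^\rho(e/\kappa)$ proves (11).

If $r\le s$, Jensen's inequality bounds the sum in (10) by $Cu^r$. If $r>s$, then (11) and $|I|=a_I^D$ imply $a_I\le Cu^{s/(s+D)}$. Therefore

$$\sum_{I\in\mathcal B}|I|a_I^r\le Cu^{s+s(r-s)/(s+D)}=C\Phi^r.$$

Substitute the two values of $\bar n$ in (10), take $r$th roots, and multiply by $V$. □

### B.4 Selection

*Proof of Corollary 1.* We first check that $\Phi\le\kappa^{1/t}$. If $r\le s$, this follows from $u\le\kappa^{1/p}$. If $r>s$, use $u\le\kappa^{1/s}$ and $(1+D/r)/(s+D)\ge1/r\ge1/t$.

Run each estimator with $\lfloor M/2\rfloor$ queries, and put $\eta=\min\{n,M\}^{-\gamma}$. By Theorem 2 and Markov's inequality, with probability at least $1-\alpha$ their Lebesgue $L^r$ errors in working units are at most

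$$C_\alpha(M^{-\gamma}+\kappa^{1/t})\quad\text{and}\quad C_\alpha(\eta+\Phi),\qquad C_\alpha=C\alpha^{-1/r}.$$

Select the pairwise estimate if the two estimates are within $4C_\alpha\eta$ in this norm. Otherwise select the screened estimate.

Work on the event above. If $\kappa^{1/t}\le\eta$, the pairwise estimate is selected. If $\kappa^{1/t}>\eta$, the selected estimate has error at most $C_\alpha(5\eta+\Phi)$. In both cases the error is at most

$$5C_\alpha\big[M^{-\gamma}+\min\{\kappa^{1/t},\eta\}+\Phi\big]\le10C_\alpha\Psi.\qquad\square$$

## C Proof of the Minimax Lower Bound

We prove one lower bound for each term of $\Psi$. Their maximum is at least $c\Psi$.

### C.1 Reductions

Take $P_X$ uniform. Call a pair of kernels $(P,Q)$ *admissible* if:

- each $P^x$ has pairwise $q$-moment at most $2^{-q}$;
- the variance function of $P$ belongs to $\mathcal H^\beta(L)$;
- $x\mapsto\mathrm{KL}(P^x\|Q^x)$ has $L^\rho$ norm at most $\kappa$.

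Multiply both responses by $V^{1/2}$. Use the first law as the time-zero target, and the OU evolution of the second as the model. Minkowski's inequality and the condition on $B$ give Assumption 1, and data processing preserves the KL budget. The resulting triple belongs to $\mathfrak C_\rho(\kappa)$, and its data can be simulated from samples of $(P,Q)$. It therefore suffices to prove a lower bound $c\Psi$ over admissible pairs.

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$ and $0\le\phi\le1$. Let $\phi_I$ be its rescaling to a dyadic cube $I$. After multiplying $\phi$ by a small constant,

$$a_j\sum_{I\in\mathcal I_j}c_I\phi_I\in\mathcal H^\beta(L)\qquad\text{for all }j\ge0\text{ and }|c_I|\le1.$$

Each amplitude $a\in(0,1]$ below is rounded down to some $a_j$. This loses at most a factor $2^\beta$.

For two data laws $\mathbb P,\mathbb P'$ with variance functions $v,v'$, integration against their common part gives

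$$\mathbb E|\widehat v(x)-v(x)|^r+\mathbb E'|\widehat v(x)-v'(x)|^r\ge2^{1-r}|v(x)-v'(x)|^r\{1-\mathrm{TV}(\mathbb P,\mathbb P')\}.\tag{12}$$

Either law may be a mixture of admissible pairs with a common variance function.

### C.2 The Term $\min\{\kappa^{1/t},n^{-\gamma}\}$

For an amplitude $a=a_j$ and $R=a^{-1/(q-2)}$, set

$$(w_0,b,\lambda)=\begin{cases}(a^p/4,\ R/4,\ 1),&q\le4,\\(1/4,\ 1/4,\ a),&q>4.\end{cases}$$

Let $G_w$ put mass $w/2$ at each of $\pm b$ and the remaining mass at zero. For $w,w'\in[w_0,(1+\lambda)w_0]$, the absolute $q$-moment of $G_w$ is at most $4^{-q}$. Its pairwise moment is therefore at most $2^{-q}$. Bounding KL by the chi-square divergence gives

$$\mathrm{KL}(G_w\|G_{w'})\le\frac{(w-w')^2}{w'(1-w')}\le2w_0\lambda^2=\frac{a^t}2.\tag{13}$$

For $\omega\in\{0,1\}^{\mathcal I_j}$, let $G_\omega^x$ be $G_w$ with $w=w_0\{1+\lambda\sum_I\omega_I\phi_I(x)\}$. Its variance is

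$$v_\omega(x)=w_0b^2+\frac a{64}\sum_I\omega_I\phi_I(x).$$

Let $\omega^I$ be $\omega$ with coordinate $I$ flipped. Integrate (12) over $I$ for the pair $(\omega,\omega^I)$, sum over $I$, and average over $\omega$. This is Assouad's argument (Tsybakov, 2009, Section 2.7), and it gives

$$\max_\omega\mathbb E_\omega\|\widehat v-v_\omega\|_r^r\ge ca^r\big\{1-\operatorname{avg}_{\omega,I}\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^I})\big\}.\tag{14}$$

For $\kappa>0$, take $a=\min\{\kappa^{1/t},n^{-\gamma}\}$, $P^x=G_\omega^x$, and $Q^x=G_{w_0}$. These pairs are admissible by (13). The model does not depend on $\omega$, so neighboring data laws have KL divergence at most $na^{t+D}/2\le1/2$. Pinsker's inequality and (14) give risk at least $ca$.

Without the smoothness condition, one can take $a=\kappa^{1/t}$ and replace the $\phi_I$ by indicators of arbitrarily small cubes. The lower bound is then $c\kappa^{1/t}$ for every $n$.

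### C.3 The Term $M^{-\gamma}$

This term must persist for arbitrarily large $n$, so we conceal the target residuals behind a diffuse mean. Take $a=(2M)^{-\gamma}$ and the family $G_\omega^x$ above. Partition $[0,1]^d$ into $K$ cells of equal volume. Let $\mu$ be constant on each cell, with independent $\mathcal N(0,\tau^2)$ values. Let $P^x=Q^x$ be $G_\omega^x$ translated by $\mu(x)$. Every realization is admissible, with KL divergence zero and variance $v_\omega$.

Write $Y_i=\mu(X_i)+\xi_i$, where $\xi_i\sim G_\omega^{X_i}$ and $|\xi_i|\le b$. Compare this with an ideal experiment, which stops if two target covariates share a cell. Otherwise it draws the $Y_i$ independently from $\mathcal N(0,\tau^2)$, independently of the $\xi_i$, and sets $\mu=Y_i-\xi_i$ on the cell of $X_i$. Other cells and all queries are treated as before.

Since $\mathrm{TV}\{\mathcal N(\xi,\tau^2),\mathcal N(0,\tau^2)\}\le|\xi|/\tau$, the two experiments differ in total variation by at most $n^2/K+nb/\tau$. Choose $K$ and $\tau$ so that this is at most $1/8$.

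In the ideal experiment, we may postpone drawing $\xi_i$ until the cell of $X_i$ is first queried. The data are then generated from randomness independent of $\omega$ and from at most $2M$ adaptively placed samples of the laws $G_\omega^x$. Let $N_I$ count those placed in $I$. The chain rule and (13) give

$$\mathrm{KL}(\mathbb P_\omega^{\rm ideal}\|\mathbb P_{\omega^I}^{\rm ideal})\le\tfrac12a^t\,\mathbb E_\omega^{\rm ideal}N_I.$$

The average over $I$ is at most $Ma^{t+D}\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$ in the ideal experiment. It is therefore at most $3/4$ in the original one. Now (14) gives risk at least $cM^{-\gamma}$.

### C.4 The Mismatch Floor $\Phi$

Assume $\kappa>0$, and let $\epsilon\in(0,1]$ be a small constant.

- If $r\le s$, take $a=\epsilon u$ and use all cubes of the corresponding level.
- If $r>s$, take $a=\epsilon u^{s/(s+D)}$ and use one cube of the corresponding level.

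Let $\psi$ be the sum of $\phi_I$ over the cubes used, and let $\upsilon\in\{1,a^D\}$ be their total volume. Then

$$a\upsilon^{1/s}\le\epsilon u,\qquad a\ge c\epsilon u,\qquad\|a\psi\|_r\ge c_\epsilon\Phi.\tag{15}$$

Partition the covariate space into $K\ge\max\{1,4n^2\}$ cells of equal volume, and attach i.i.d. variables to the cells. Let $U(x)$ be the variable of the cell containing $x$. We will define a random target $P_U^x$ depending on these variables only through $U(x)$, and set $Q^x=\mathbb E_UP_U^x$.

Compare the random pair $(P_U,Q)$ with the fixed pair $(Q,Q)$. They have the same model. Given target covariates in distinct cells, they also have the same response law. Their data laws are therefore within $n^2/K\le1/4$ in total variation, even if $Q$ is known.

**Small shifts: $\rho\ge p$.** Let the cell variables be uniform signs, and set

$$P_U^x\{\pm\tfrac14\}=\tfrac12\big\{1\pm U(x)\sqrt{a\psi(x)}\big\}.$$

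The variances of $P_U^x$ and $Q^x$ are $\{1-a\psi(x)\}/16$ and $1/16$. The chi-square bound gives $\mathrm{KL}(P_U^x\|Q^x)\le a\psi(x)$. By (15), its $L^\rho$ norm is at most $a\upsilon^{1/\rho}\le\kappa$. All pairs are admissible. Integrating (12) and using (15) gives risk at least $c\Phi$.

**Rare large shifts: $\rho<p$.** Let the cell variables be Bernoulli with parameter $w=a^p/2$. Let $P_U^x$ be the point mass at $U(x)R\sqrt{\psi(x)}/4$, which has variance zero. The law $Q^x$ has absolute $q$-moment at most $4^{-q}$ and variance $(1-w)a\psi(x)/32$. Thus $(Q,Q)$ is admissible.

The divergence $k_U(x)=\mathrm{KL}(P_U^x\|Q^x)$ vanishes where $\psi=0$. Elsewhere it equals $\log(1/w)$ when $U(x)=1$, and is at most $2w$ when $U(x)=0$. Hence

$$\mathbb E\int k_U^\rho\le\upsilon\{w\log^\rho(1/w)+(2w)^\rho\}\le C\upsilon a^p\log^\rho(e/a).$$

Here $s=p$, so (15) gives $\upsilon a^p\le\epsilon^p\kappa^\rho/\log^\rho(e/\kappa)$. Since $u\ge\kappa^2$, it also gives $\log(e/a)\le C\log(e/\epsilon)\log(e/\kappa)$. For sufficiently small $\epsilon$,

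$$\mathbb E\int k_U^\rho\le C\epsilon^p\log^\rho(e/\epsilon)\,\kappa^\rho\le\kappa^\rho/4.$$

By Markov's inequality, $(P_U,Q)$ is admissible with probability at least $3/4$. Conditioning on admissibility changes its data law by at most $1/4$ in total variation. The two data laws are then within $1/2$, and (12) and (15) give risk at least $c\Phi$. This completes the proof of Theorem 3. □

**Hellinger budgets.** In the last construction, $\mathbb E_UH^2(P_U^x,Q^x)\le4w=2a^p$. Under a budget $\kappa$ on average squared Hellinger distance, the same argument therefore applies with all cubes and $a=(\kappa/8)^{1/p}$. It gives risk at least $c\kappa^{(q-2)/q}$ for every $n$ and $M$, as claimed in Section 4.2.
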